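# Dynamic Sample Complexity for Exact Tracking: Fresh Measurement Matrices Remove the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of a vector in $\mathbb R^N$ that changes in at most $k$ entries per phase, when every phase brings a new Gaussian measurement matrix. Existing polynomial time guarantees require order $k\ln(N/k)$ measurements per phase. We show that the logarithm can be removed if changes persist for $D$ phases, their magnitudes have a stationary but unknown profile, and the decoder may wait $D$ phases. We propose a hard thresholding decoder that sweeps its window backwards in time, and prove that it succeeds once a harmonically weighted sum of the sample sizes is large enough. When $D$ is a power of $N$ and the dynamic range is polynomial, $\mathcal O(k+\operatorname{polylog}N)$ measurements per phase suffice over any polynomial horizon. For noisy measurements of integer changes and a wide range of $D$, the decoder attains the threshold $2k\ln(N/k)/\ln D$, and no decoder or nonadaptive design improves the constant. In the same noise, every fixed matrix needs $\Omega(k\ln(N/k)/\ln\ln N)$ rows. Renewing the matrix therefore saves an unbounded factor, regardless of computation.

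## I. Introduction

Compressed sensing (CS) recovers a $k$-sparse vector of length $N$ from $\mathcal O(k\ln(N/k))$ random linear measurements [2]. For Gaussian matrices and $k\ll N$, the threshold of $\ell_1$ minimization is $2k\ln(N/k)$ [3]. For very sparse vectors in small noise, low-degree lower bounds suggest that no efficient method improves this order [4].

In *online* recovery, the matrices and the unknown vector may both vary with time. Methods that reuse the previous support [5], [6] still pay a logarithmic factor for each new entry. Methods that exploit sparse increments [7], [8] use order $k\ln(N/k)$ measurements for every increment with $k$ nonzeros, which is the cost of recovering each increment separately. Mukhopadhyay [1] proposed sequential iterative hard thresholding (SIHT), which uses a fresh matrix in each phase, and asked how the sequence of sample sizes should be chosen. The experiments in [1] favour fresh matrices over a fixed one. However, the vector there is static, and the *dynamic sample complexity* condition keeps the geometric mean of the sample sizes at the offline order. This leaves open whether fresh matrices can lower the total number of measurements, and what happens when the vector moves.

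**Contributions.** We answer both questions for a broad class of moving vectors. We introduce a harmonic dynamic sample complexity and give a polynomial time decoder that succeeds when it is large enough (Theorem IV.1). We then prove a converse, which matches this guarantee and separates fresh matrices from every fixed matrix (Theorem IV.2). To our knowledge, efficient exact tracking from $\mathcal O(1)$ i.i.d. Gaussian measurements per change was not previously known for $k\ll N$.

The mechanism is spatial coupling [9]–[12], which here comes from the passage of time and not from the design of the matrix. The closest work is that of Rush, Hsieh and Venkataramanan on coupled sparse superposition codes, where a harmonic sum already arises from the state evolution [13, Cor. 4.1]. In those codes the nonzero values are known, and so is the block of every column. In [11] the sparsity is linear and the prior is known. In our problem the amplitudes are unknown real numbers, and the time at which a column enters the measurements is unknown too. Large changes must therefore be cancelled before their times are known, at a cost of $\mathcal O(1)$ measurements each. This is the main technical step (Lemma A.2). We also borrow three ideas: accumulating test statistics across decoding steps [14], looking back over all recent intervals [15], and projecting gradient steps onto a signal model [16].

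## II. System Model

The initial vector $\mathbf x_0\in\mathbb R^N$ is known, for instance $\mathbf x_0=\mathbf 0$. The increments $\mathbf u_t=\mathbf x_t-\mathbf x_{t-1}$ are $k$-sparse. In phase $t=1,\dots,T+D-1$ we receive $\mathbf\Phi_t\in\mathbb R^{M_t\times N}$ and
$$\mathbf y_t=\mathbf\Phi_t\mathbf x_t+\sigma\boldsymbol\omega_t,\tag{1}$$
where the $\boldsymbol\omega_t$ are independent standard Gaussian vectors and $\sigma\ge0$ is known. A decoder with *window* $D$ must output $\mathbf x_s$ by the end of phase $s+D-1$, for every $s\le T$. The question we address is: *which sample size sequences $\{M_t\}$ allow an efficient decoder to recover all of $\mathbf x_1,\dots,\mathbf x_T$ exactly?*

Our decoder finds one increment at a time. Having found $\mathbf x_{s-1}$, it subtracts $\mathbf\Phi_t\mathbf x_{s-1}$ from the measurements and renumbers the phases of the window as $1,\dots,D$. Phase $t$ then measures $\mathbf z_t=\mathbf u_1+\dots+\mathbf u_t$, and the task is to find $\mathbf u_1$.

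The decoder is given $\epsilon\in(0,1/100]$ and a dynamic range bound $R\ge1$. It uses a large integer $\mu=\mu(\epsilon)$, a large universal integer $C_0$, and
$$m=\lceil k/\epsilon\rceil,\quad m_0=C_0k,\quad J=\lceil C(\epsilon)\ln(NDR)\rceil,\quad \lambda=(2+\epsilon)\ln(N/k)+\mu\ln(2D).$$

Three groups of $m_0$ rows are reserved from phase 1. The other rows of each phase are cut into *packets*, each with $k$ *fitting* rows, $k$ *test* rows and $m$ *probe* rows. The packets are listed from phase $D$ down to phase 1. *Round* $r$ takes the next $\mu n_r$ packets, where $n_r$ is the phase of the first of them. Let $P$ be the number of complete rounds.

For a vector $\mathbf f$ and a group $(\mathbf\Phi,\mathbf y)$ of $M$ rows, the *residual* is $\boldsymbol\rho=\mathbf y-\mathbf\Phi\mathbf f$. The *gradient step* is $\mathbf f+\mathbf\Phi^\top\boldsymbol\rho/M$.

---

**Algorithm 1: Backward sequential hard thresholding**

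Set $\mathbf b_0=\mathbf 0$ and $\Gamma_0=R^{-2}$. For $r=1,\dots,P$:

1. *Align.* Run Algorithm 2 with $\mathbf b_{r-1}$ on the packets of round $r$. It returns a vector $\mathbf f_\ell$ and a score for each packet $\ell$. Keep the $L'=\lceil(1-\epsilon)\mu n_r\rceil$ packets of lowest score, and let $\bar S$ be the largest kept score.

2. *Probe.* In each kept packet take a gradient step from $\mathbf f_\ell$ on the probe rows, with residual $\boldsymbol\rho_\ell$. Put $\kappa=\sum_\ell\|\boldsymbol\rho_\ell\|^2/(mL')^2$. Let $g_r$ be the largest number of the form $\epsilon^2\Gamma_{r-1}(1+\epsilon)^{-j}$, $j=0,1,\dots$, such that
$$1/g_r\ge\max\{\kappa,\ \bar S/(mL')\}.$$
Let $\mathbf p_r$ be the average of the gradient steps plus an independent $\mathcal N(\mathbf 0,(1/g_r-\kappa)\mathbf I)$ vector.

3. *Threshold.* For $1\le q\le r$ put
$$G_{r,q}=\sum_{j=r-q+1}^rg_j,\qquad \bar{\mathbf p}_{r,q}=\frac1{G_{r,q}}\sum_{j=r-q+1}^rg_j\mathbf p_j.$$
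Set $\Gamma_r=\min\{G_{r,r},\lambda^2\}$, $\theta_r=\sqrt{\lambda/\Gamma_r}$ and $A_r=\{i:\min_q|\bar p_{r,q}(i)|\ge\theta_r\}$. Let $\mathbf b_r$ equal $\bar{\mathbf p}_{r,r}$, clipped to $[-2R,2R]$, on $A_r$, and zero elsewhere.

*Finish.* Put $A=A_P$. On the first reserved group, minimize $\|\mathbf v_{A^c}\|_1$ subject to $\|\mathbf y-\mathbf\Phi\mathbf v\|\le2\sigma\sqrt{m_0}$. Keep $\mathbf v_{A^c}$ and refit $\mathbf v_A$ by least squares on the second group. If $\sigma>0$, take a gradient step on the third group and round to integers. Output the result.

---

**Algorithm 2: Alignment**

The input is $\mathbf b$, with support $A$, and packets $\ell=1,\dots,L$ in order of increasing time. For an *onset vector* $\nu\in\{1,\dots,L+1\}^A$, put $f^\nu_\ell(i)=b(i)\mathbf 1\{\ell\ge\nu_i\}$ on $A$, and zero elsewhere. Split the test rows of each packet into groups $0,\dots,J$ of size $m'=\lfloor k/(J+1)\rfloor$.

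For each $E\in\{1,2,4,\dots,2^J\}$, start from $\nu=(1,\dots,1)$ and repeat for $j=0,\dots,J$:

1. Give $\mathbf f^\nu_\ell$ a score $S_\ell$, namely the squared norm of its residual on test group $j$ divided by $(1-\epsilon)m'$.

2. Let $\tilde{\mathbf f}_\ell$ be the gradient step from $\mathbf f_\ell^\nu$ on the fitting rows, with residual $\boldsymbol\rho_\ell$. Let $1/w_\ell$ be the least power of two that is at least $E+S_\ell+\|\boldsymbol\rho_\ell\|^2/k$.

3. For each $i\in A$, choose $\nu_i$ to minimize $\sum_\ell w_\ell(\tilde f_\ell(i)-b(i)\mathbf 1\{\ell\ge\nu_i\})^2$. Then *round* $\nu_i$ down to the smallest position with the same *cell index* $\lfloor k\,b(i)^2\sum_{\ell<\nu_i}w_\ell\rfloor$.

For each packet, return the vector that received the lowest score, together with that score.

---

## III. Setting and Notations

Except in Theorem IV.2, the matrices $\mathbf\Phi_t$ have i.i.d. $\mathcal N(0,1)$ entries and are independent of one another and of the noise. The signal is fixed in advance.

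We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf h\|_\sigma^2=\|\mathbf h\|^2+\sigma^2$, and $\mathbf v_A$ for the restriction of $\mathbf v$ to $A$. The harmonic number is $H_D=\sum_{t\le D}1/t$. The letter $C$ denotes constants that depend only on $\epsilon$.

**Definition III.1 (Persistent signals).** A signal is *$(k,D,R,\epsilon)$-persistent* if its increments are $k$-sparse and satisfy the following conditions.

1. Any $D$ consecutive increments have disjoint supports.
2. There are $\alpha_1,\dots,\alpha_k\in[1,R]$ such that, for every $t$, the entries of $\mathbf u_t$ of magnitude at least 1 can be assigned distinct indices $j$ with $\alpha_j\le|u_t(i)|\le(1+\epsilon)\alpha_j$.
3. Each increment has at most $k/\ln N$ nonzero entries of magnitude less than 1.

The decoder does not know the profile $(\alpha_j)$. Positions and signs are otherwise arbitrary, and $\mathbf x_t$ itself need not be sparse.

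## IV. Main results

In the $t$-th phase of a window, an entry of $\mathbf u_1$ is observed $M_t$ times, under interference from at most $kt$ changes. For equal magnitudes its total signal-to-noise ratio is thus about $\sum_tM_t/(kt)$. The terms add because the matrices are independent. This suggests the *harmonic dynamic sample complexity*
$$\mathcal M_h=\min_{1\le s\le T}\ \sum_{t=1}^D\frac{M_{s+t-1}}{t}.\tag{2}$$
The same quantity turns out to suffice for every profile.

**Theorem IV.1.** *For each $\epsilon\in(0,1/100]$ there are constants $C_1,C_2$ with the following property. Let $\delta\in(0,1)$, $N\ge\max\{3k,D\}$ and $\Lambda=\ln(NDRT/\delta)$. Suppose that $k\ge C_2\Lambda^3$, that $M_t\ge C_1k$ for all $t$, and that*
$$\mathcal M_h\ge(2+60\epsilon)\,k\ln(N/k)+C_1k\ln(2DR).\tag{3}$$
*Fix a $(k,D,R,\epsilon)$-persistent signal, and assume one of the following:*

*(a) $\sigma=0$;*

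*(b) the increments have integer entries and $\sigma^2\le k/(C_2\Lambda^2)$.*

*Then, with probability at least $1-\delta$, Algorithm 1 recovers all of $\mathbf x_1,\dots,\mathbf x_T$ exactly with window $D$. (Surplus rows are first discarded, as described in Appendix A.) Each window costs polynomially many arithmetic operations and one convex program.*

The converse places no restriction on computation.

**Theorem IV.2.** *Let $\sigma>0$, $M_t=M$ and $2(T+D)\le\lfloor N/k\rfloor$. Let the matrices have any joint distribution that is independent of the signal and noise, with every row of expected squared norm at most $N$. Suppose that a decoder with window $D$ succeeds with probability at least $1-\delta$ on every persistent signal with increments in $\{0,\pm1\}^N$. Then*
$$M\ \ge\ \frac{2\left[(1-\delta)\,kT\ln\lfloor N/k\rfloor-1\right]}{(T+D)\,\ln(2+2kQ/\sigma^2)}\tag{4}$$
*with $Q=T+D$. If all the matrices are equal, then (4) holds with $Q=1$.*

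We now draw some consequences.

**1) The logarithm disappears.** For a constant schedule $\mathcal M_h=MH_D$, so it suffices to have
$$M\ge(2+60\epsilon)\frac{k\ln(N/k)}{H_D}+Ck\Big(1+\frac{\ln R}{H_D}\Big).\tag{5}$$
For $D=1$ the leading term is the threshold of [3]. For $D=N^{\Omega(1)}$ and $R=N^{\mathcal O(1)}$, the right side is $\mathcal O(k)$. For a variable schedule, (2) shows that later phases can compensate for a phase with only $C_1k$ rows.

**2) Random amplitudes are covered.** Suppose each phase has at most $k_0$ changes, at positions obeying condition 1. Suppose their magnitudes are i.i.d. within the phase, from one unknown law. Choose units and $R$ so that
$$\mathbb P(|a|<1)\le\frac1{2\ln N},\qquad \mathbb P(|a|>R)\le\frac{\delta}{k_0(T+D)}.$$
Cover $[1,R]$ by at most $C\Lambda$ bins of ratio $1+\epsilon$. By Chernoff's bound, with probability $1-\delta$, a bin of probability $\pi$ receives at most $(1+\epsilon)k_0\pi+C\Lambda$ changes in every phase, and the same holds for $(0,1)$. Hence, with probability $1-2\delta$, the signal is persistent with $k=\lceil(1+\epsilon)k_0+C\Lambda^3\rceil$. For Gaussian amplitudes $R$ is polylogarithmic.

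For example, consider a $K$-sparse signal whose Gaussian entries are born at a steady rate $K/D\ge\Lambda^3$ and return to zero after $D=N^{\Omega(1)}$ phases. It is tracked exactly with $\mathcal O(K)$ measurements per complete replacement of its support. Recovering one snapshot by $\ell_1$ minimization takes order $K\ln(N/K)$.

**3) The threshold is sharp.** Let $N\to\infty$ with $k\ge\ln^4N$, with $kD\le N^{1-c}$ for a fixed $c>0$, and with $\ln D/\ln\ln N\to\infty$. Take $T=\lceil D\ln N\rceil$, $\delta=1/N$, $\sigma^2=k/\ln^3N$ and changes $\pm1$. Let $M^\star$ be the least sample size per phase over all designs and decoders allowed in Theorem IV.2. Comparing (4) with (5), for arbitrarily small $\epsilon$, gives
$$M^\star=(2+o(1))\frac{k\ln(N/k)}{\ln D}\ \text{ if }D=N^{o(1)},\qquad M^\star=\Theta(k)\ \text{ if }D=N^{\Omega(1)}.$$
Both are attained in polynomial time with i.i.d. Gaussian matrices.

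**4) A fixed matrix cannot achieve this.** In the same regime, (4) shows that every fixed matrix needs
$$M\ge\Big(\frac23-o(1)\Big)\frac{k\ln(N/k)}{\ln\ln N},$$
even with exhaustive search. For polynomial $D$, fresh matrices thus save a factor $\Omega(\ln N/\ln\ln N)$. Noise is essential to this statement, since without it a fixed Vandermonde matrix with $2k$ rows suffices [2, Ch. 2].

## V. Conclusions

For a vector with persistent changes, fresh matrices and a decoding delay divide the leading term of the sample size by a harmonic number. This brings efficient exact tracking down to $\mathcal O(1)$ measurements per change. The tradeoff with delay is optimal in the noisy regime of Section IV.

The constants $C_1,C_2$ are large, and we make no claim about practical problem sizes. Stable tracking of real amplitudes in noise, nonstationary amplitude profiles and structured matrices remain open.

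## Appendix A: Proof of Theorem IV.1

It suffices to show that a single window, given the true $\mathbf x_{s-1}$, fails with probability at most $\delta/T$. A union bound and induction on $s$ then finish the proof. No independence between windows is needed.

Write $z_t(i)=a_i\mathbf 1\{\tau_i\le t\}$, with $a_i=0$ and $\tau_i=\infty$ for unchanged coordinates. Put $\eta=(\epsilon^2/440)^2$. We choose $\mu$, the constant in $J$, $C_1$ and $C_2$ sufficiently large, in that order. In particular,
$$\mu\ln2\le\lambda\le3\mu\ln N,\qquad \max\{1,\sigma^2\}\le k/\lambda^2.\tag{6}$$
"With high probability" (w.h.p.) means outside an event of probability at most $\delta/(20T)$. We use fewer than twenty such events.

### 1. The number of rounds

Discard rows one at a time for as long as $M_t\ge C_1k$ and the bound (3) on $\sum_tM_t/t$ remain true. Afterwards $\sum_tM_t/t\le Ck\Lambda$, and every phase still has at least $\mu/\epsilon$ packets.

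A round starting in a phase $n\ge2$ can always be completed, so the sweep ends in phase 1 with fewer than $\mu$ packets left. Set $n_{P+1}=1$. The packets of round $r$ lie in phases $n_{r+1},\dots,n_r$, and the phases strictly between these two are used up. Therefore
$$n_{r+1}\ge(1-\epsilon)n_r-1,\qquad n_r\le3n_{r+1}.\tag{7}$$

Give each packet of phase $t$ mass $1/t$. The mass of round $r$ lies between $\mu$ and $\mu n_r/n_{r+1}$. It is at most $\mu/(1-2\epsilon)$ unless $n_{r+1}<n_r<1/\epsilon$. There are at most $1/\epsilon$ such exceptional rounds, each of mass at most $3\mu$. Since $m/(m+2k)\ge1-2\epsilon$, we get
$$P\le C\Lambda,\qquad \mu mP\ge(1-4\epsilon)\sum_{t\le D}\frac{M_t}t-Ck\ln(2D).\tag{8}$$
The constant in the second inequality does not depend on $C_1$.

### 2. Gradient steps and alignment

**Lemma A.1.** *Let $M$ Gaussian rows measure $\mathbf z$ as in (1). Fix $\mathbf f$ and put $\mathbf h=\mathbf z-\mathbf f$. Then $\|\boldsymbol\rho\|^2=M\chi\|\mathbf h\|_\sigma^2$, where $M\chi$ is chi-square with $M$ degrees of freedom. On an extended probability space, the gradient step equals*
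$$\mathbf z+\frac{\|\boldsymbol\rho\|}M\boldsymbol\xi+\zeta\mathbf h,\qquad \zeta=\chi-1-\gamma\sqrt{\chi/M},$$
*where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$, $\gamma\sim\mathcal N(0,1)$, and the pair $(\boldsymbol\xi,\gamma)$ is independent of $(\boldsymbol\rho,\chi)$.*

*Proof.* The case $\|\mathbf h\|_\sigma=0$ is trivial. Otherwise let $\mathbf B=[\mathbf\Phi\ \ \boldsymbol\omega]$, $\mathbf e=(\mathbf h,\sigma)/\|\mathbf h\|_\sigma$ and $\mathbf g=\mathbf B\mathbf e$, so that $\boldsymbol\rho=\|\mathbf h\|_\sigma\mathbf g$. The vector $\boldsymbol\xi^\perp=(\mathbf I-\mathbf e\mathbf e^\top)\mathbf B^\top\mathbf g/\|\mathbf g\|$ is standard Gaussian on $\mathbf e^\perp$ and independent of $\mathbf g$. Moreover,
$$\mathbf B^\top\boldsymbol\rho/M=\chi\cdot(\mathbf h,\sigma)+(\|\boldsymbol\rho\|/M)\boldsymbol\xi^\perp.$$
Take an independent $\gamma$, and let $\boldsymbol\xi$ be the first $N$ coordinates of $\boldsymbol\xi^\perp+\gamma\mathbf e$. ∎

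Each vector scored by Algorithm 2 is independent of the test group that scores it. There are at most $(J+1)^2\mu DP$ scores, and $m'\ge C_2\Lambda^2/C$. By chi-square concentration, w.h.p. every score $S$ of a vector with error $\mathbf h$ satisfies
$$\|\mathbf h\|_\sigma^2\le S\le(1+3\epsilon)\|\mathbf h\|_\sigma^2.\tag{9}$$

**Lemma A.2 (Alignment).** *Fix $\mathbf b$ with support $A$, where $|A|\le11kn$ and $\|\mathbf b\|_\infty\le2R$. Run Algorithm 2 on $L=\mu n$ fresh packets from phases at most $n$, and put*
$$V=\sigma^2+\sum_{\tau_i\le n}(a_i-b(i))^2,\qquad V_A=\sum_{i\in A,\ \tau_i\le n}(a_i-b(i))^2.$$
*Outside an event of probability $e^{-\eta k/32}$, the bounds (9) imply*
$$\bar S\le(1+8\epsilon)V+1+V_A/\eta.\tag{10}$$

The proof is in Appendix B. Different rounds use different rows, so we may apply the lemma conditionally on the past. Thus w.h.p. (10) holds in every round whose input meets the bound on $|A|$.

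### 3. The probes

By Lemma A.1,
$$\mathbf p_r=\bar{\mathbf z}_r+\frac{\boldsymbol\xi_r+\boldsymbol\Delta_r}{\sqrt{g_r}},\qquad \boldsymbol\Delta_r=\frac{\sqrt{g_r}}{L'}\sum_\ell\zeta_\ell\mathbf h_\ell,\tag{11}$$
where $\bar{\mathbf z}_r$ is the average signal in the kept packets.

Condition on the earlier rounds, on the fitting and test data of round $r$, and on its probe residuals. Then $g_r$ is fixed, and the Gaussian parts of the steps average to variance $\kappa$. With the added noise, $\boldsymbol\xi_r$ is standard Gaussian. Hence $\boldsymbol\xi_1,\dots,\boldsymbol\xi_P$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I)$.

W.h.p. every probe has $\chi\le1+\epsilon$. Then $\kappa\le(1+\epsilon)\bar S/(mL')$ by (9), so
$$\frac1{g_r}\le\max\Big\{\frac1{\epsilon^2\Gamma_{r-1}},\ \frac{(1+\epsilon)^2\bar S}{(1-\epsilon)\mu mn_r}\Big\}.\tag{12}$$
In round 1 we have $\bar S\le6R^2kn_1$, and therefore $g_1=\Gamma_1=\epsilon^2/R^2$.

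The definition of $g_r$ gives $\|\boldsymbol\Delta_r\|\le\|\sum_\ell\sqrt m\,\zeta_\ell\mathbf h_\ell\|/\sqrt{L'\bar S}$, and (9) gives $\|\mathbf h_\ell\|^2\le\bar S$. (If $\bar S=0$, then $\boldsymbol\Delta_r=\mathbf 0$.) Given the data that precede the probes, the variables $\sqrt m\,\zeta_\ell$ are independent and centred, with $L^q$ norm at most $C\sqrt q$ for $2\le q\le m$. By symmetrization and the Khintchine–Kahane inequality, our upper bound on $\|\boldsymbol\Delta_r\|$ has $L^q$ norm at most $Cq$. Markov's inequality with $q=\lceil C\Lambda\rceil$ shows that w.h.p.
$$\sum_{r\le P}\|\boldsymbol\Delta_r\|^2\le CP\Lambda^2\le k.\tag{13}$$

### 4. Thresholding

Call $(g_1,\dots,g_r)$ *admissible* if it has the form prescribed in Algorithm 1, with $g_1=\epsilon^2/R^2$ and $g_j\ge64\Gamma_j/\lambda$ for all $j\le r$.

**Lemma A.3.** *W.h.p. the following holds for every $r\le P$ such that the realized $(g_1,\dots,g_r)$ is admissible. With $n=n_{r+1}$ and $d_i=\max_q|\bar p_{r,q}(i)-a_i|$,*
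$$|A_r|\le11kn,\qquad\sum_{\tau_i\le n}d_i^2\le26kn/g_r.\tag{14}$$

*Proof.* In an admissible sequence every exponent of $(1+\epsilon)^{-1}$ is at most $\lambda$. So there are at most $P(\lambda+1)^P\le e^{k/2}$ admissible sequences. We fix one, and derive (14) from (13) and two events on the i.i.d. vectors $\boldsymbol\xi_j$. Each event fails with probability at most $e^{-k}$, so a union bound completes the proof. Put $\beta_i^2=\sum_j\Delta_j(i)^2$, so that $\sum_i\beta_i^2\le k$.

*Deviations.* If $\tau_i\le n$, then $\bar z_j(i)=a_i$ for all $j\le r$. By (11) and Cauchy–Schwarz, $\sqrt{g_r}\,d_i\le U_i+\beta_i$, where
$$U_i=\sqrt{g_r}\,\max_q\frac1{G_{r,q}}\Big|\sum_{j=r-q+1}^r\sqrt{g_j}\,\xi_j(i)\Big|.$$
The $U_i$ are independent, and each is stochastically dominated by $\sup_{s\ge1}|B(s)|/s$ for a Brownian motion $B$. Time inversion gives $\mathbb P(U_i\ge x)\le2e^{-x^2/2}$, so $\mathbb Ee^{U_i^2/4}\le3$. There are at most $kn$ such coordinates. Hence $\sum U_i^2\le12kn$ except with probability $e^{-kn}$, which gives the second bound in (14).

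*Support size.* Let $q(i)$ be the largest $q\in\{1,\dots,r\}$ with $n_{r-q+1}<\tau_i$, and let $q(i)=0$ if there is none. If $q(i)=q<r$, then $\tau_i\le n_{r-q}\le3^{q+1}n$ by (7). So at most $3^{q+1}kn$ coordinates have $q(i)=q<r$, and at most $kD$ have $q(i)<r$.

If $q(i)=q\ge1$, then coordinate $i$ vanishes throughout the last $q$ rounds. If also $\beta_i\le1$, then $i\in A_r$ forces
$$\Big|\sum_{j=r-q+1}^r\sqrt{g_j/G_{r,q}}\ \xi_j(i)\Big|\ge\theta_r\sqrt{G_{r,q}}-1.\tag{15}$$
The sum is a standard Gaussian, and these events are independent over $i$.

For $q=r$ we have $\theta_r^2G_{r,r}\ge\lambda$, so (15) has probability at most $e^{-(\sqrt\lambda-1)^2/2}\le k/N$.

For $1\le q<r$ we claim that $\theta_r^2G_{r,q}\ge\min\{32q,\lambda/2\}$. If $\Gamma_{r-q+1}\ge\Gamma_r/2$, then each of the $q$ terms of $G_{r,q}$ is at least $32\Gamma_r/\lambda$ by admissibility. Otherwise $G_{r,q}\ge\Gamma_r-\Gamma_{r-q+1}\ge\Gamma_r/2$. This proves the claim, so (15) has probability at most $e^{-4q}+e^{-\lambda/16}$.

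The expected number of events (15) that occur is therefore at most
$$k+kn\sum_{q\ge1}3^{q+1}e^{-4q}+kDe^{-\lambda/16}\le3kn.$$
By Chernoff's bound, at most $7kn$ occur except with probability $e^{-kn}$. At most $3kn$ coordinates have $q(i)=0$, and at most $k$ have $\beta_i>1$. Thus $|A_r|\le11kn$. ∎

### 5. Growth of the precision

We now work on all the events above. Put $\lambda'=(1+\epsilon)^2\lambda$, $\varphi(x)=\min\{1,x^{-1/\epsilon}\}$ and
$$F(G)=\frac{1+15\epsilon}{\mu m}\sum_{j=1}^k\alpha_j^2\,\varphi\Big(\frac{\alpha_j^2G}{\lambda'}\Big)+\frac2{\epsilon^2G}.$$
This function is decreasing, and $F(G)\le e^\epsilon F((1+\epsilon^2)G)$. Since $\varphi(x)\le1/x$, we also have $GF(G)\le\lambda/100$ for large $\mu$. We prove by induction that
$$1/g_r\le(1+3\epsilon)F(\Gamma_r),\qquad 1\le r\le P.\tag{16}$$

For $r=1$ this holds because $\Gamma_1=g_1$. Assume it up to some $r<P$. Then $(g_1,\dots,g_r)$ is admissible, so (14) holds, and (10) applies in round $r+1$ with $n=n_{r+1}$.

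Consider a coordinate with $\tau_i\le n$. If $i\in A_r$, then $|a_i-b_r(i)|\le d_i$. If $i\notin A_r$, then $|a_i|\le\theta_r+d_i$, so either $|a_i|\le(1+\epsilon)\theta_r$ or $|a_i|\le2d_i/\epsilon$. Thus $V_A\le26kn/g_r$. Applying Definition III.1 to each of the first $n$ increments also gives
$$V\le\sigma^2+n(1+\epsilon)^2\sum_j\alpha_j^2\,\mathbf 1\{\alpha_j^2\Gamma_r\le\lambda'\}+\frac{nk\lambda'}{\Gamma_r\ln N}+\frac{104\,kn}{\epsilon^2g_r}.$$

Insert these bounds into (10), and the result into (12). By (6), the terms $\sigma^2$, $1$ and $nk\lambda'/(\Gamma_r\ln N)$ together contribute at most $1/\Gamma_r$. For large $\mu$, the terms in $1/g_r$ contribute at most $\epsilon/g_r$. Since $\Gamma_{r+1}\le(1+\epsilon^2)\Gamma_r$,
$$\frac1{g_{r+1}}\le F(\Gamma_r)+\frac\epsilon{g_r}\le(1+1.03\epsilon)e^\epsilon F(\Gamma_{r+1})\le(1+3\epsilon)F(\Gamma_{r+1}).$$
This proves (16). In particular, (14) also holds for $r=P$.

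Next we show that $\Gamma_P=\lambda^2$. If not, then $\Gamma_r=g_1+\dots+g_r$ for all $r\le P$, and (16) gives
$$P\le1+(1+3\epsilon)\sum_{r=2}^Pg_rF(\Gamma_r)\le1+(1+3\epsilon)\int_{g_1}^{\lambda^2}F(G)\,dG.$$
The profile drops out of this integral, because for every $\alpha>0$,
$$\int_0^\infty\alpha^2\varphi(\alpha^2G/\lambda')\,dG=\frac{\lambda'}{1-\epsilon}.$$
It follows that
$$\mu mP\le(1+23\epsilon)k\lambda+Ck\ln(\lambda R)\le(1+24\epsilon)(2+\epsilon)k\ln(N/k)+Ck\ln(2DR),$$
with $C$ independent of $C_1$. Since $(1+24\epsilon)(2+\epsilon)\le(1-4\epsilon)(2+60\epsilon)$, this contradicts (3) and (8) once $C_1$ is large.

### 6. The finishing step

We now have $\theta_P=\lambda^{-1/2}\le1/2$. Using $\alpha_j\ge1$ and $\varphi(x)\le x^{-2}$ in (16) gives $1/g_P\le4/(\epsilon^2\lambda^2)$.

An entry of $\mathbf u_1$ outside $A=A_P$ with magnitude at least 1 has $d_i\ge1/2$. By (14) with $n=1$, there are at most $416k/(\epsilon^2\lambda^2)\le k/\lambda$ such entries. Counting the small entries as well, $(\mathbf u_1)_{A^c}$ has at most $s_0=2k/\ln(N/k)$ nonzeros. Note that $s_0\ln(eN/s_0)\le4k$ and $|A|\le11k$, and that $A$ is independent of the reserved rows.

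We use the following result [2, Thm. 9.13], whose constants are universal. Let $\mathbf B$ be a standard Gaussian matrix with at most $N$ columns and $M\ge C(s_0\ln(eN/s_0)+\ln(2/\delta'))$ rows. With probability $1-\delta'$, for every $s_0$-sparse $\mathbf x$ and every $\mathbf y$ with $\|\mathbf y-\mathbf B\mathbf x\|\le\beta$, each $\ell_1$ minimizer under this constraint lies within distance $C\beta/\sqrt M$ of $\mathbf x$.

Project the first reserved group onto the orthogonal complement of the range of $\mathbf\Phi_A$. Then $\mathbf v_{A^c}$ solves a problem of this form, with a Gaussian matrix of at least $m_0-11k$ rows and $\beta=2\sigma\sqrt{m_0}$. For large $C_0$, w.h.p. $\|(\mathbf v-\mathbf u_1)_{A^c}\|\le C\sigma$.

In the second group, this error and the noise together act as Gaussian noise of variance at most $C\sigma^2$. W.h.p. that noise has norm at most $C\sigma\sqrt{m_0}$, and $\mathbf\Phi_A$ has least singular value at least $\sqrt{m_0}/2$. Least squares then gives $\|\mathbf v-\mathbf u_1\|\le C\sigma$. This proves case (a).

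In case (b), Lemma A.1 shows that w.h.p. the last gradient step has entrywise error at most $C\sigma\sqrt{\Lambda/k}<1/2$. Rounding returns $\mathbf u_1$.

Finally, each of the $(J+1)^2$ passes of Algorithm 2 consists of matrix–vector products and one scan per coordinate. This gives the claim on running time. ∎

## Appendix B: Proof of Lemma A.2

The fitting rows are reused in every iteration, so we need a bound that is uniform over the iterates. Rounding to cells makes the number of possible iterates small enough for a union bound.

Let $\mathbf z_\ell$ denote the signal in packet $\ell$. For $i\in A$, let $\nu_i^*$ be the first packet in which coordinate $i$ is nonzero, or $L+1$ if there is none. Then $\mathbf v_\ell=\mathbf z_\ell-\mathbf f_\ell^{\nu^*}$ satisfies $\|\mathbf v_\ell\|_\sigma^2\le V$ and $\|(\mathbf v_\ell)_A\|^2\le V_A$. Put $Z_\ell(\nu)=\|\mathbf f_\ell^\nu-\mathbf f_\ell^{\nu^*}\|^2\le4R^2N$.

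For weights $w$, write $\langle\mathbf f,\mathbf f'\rangle_w=\sum_\ell w_\ell\langle\mathbf f_\ell,\mathbf f'_\ell\rangle$ and
$$d_w(\nu,\nu')=\|\mathbf f^\nu-\mathbf f^{\nu'}\|_w^2=\sum_{i\in A}b(i)^2\Big|\sum_{\ell<\nu_i}w_\ell-\sum_{\ell<\nu'_i}w_\ell\Big|.$$
The last form shows that $d_w$ obeys the triangle inequality.

We follow the run in which $E$ is the least power of two that is at least $\max\{1,V,V_A/\eta\}$. This run occurs because $V\le17R^2N$ and $J$ is large.

### 1. A small set of onset vectors

Let $\mathcal W=\{1,2^{-1},\dots,2^{-2J}\}^L$. Let $\mathcal V$ consist of $(1,\dots,1)$ and of every $\nu$ that, for some $w\in\mathcal W$, is rounded with respect to $w$ and has $d_w(\nu,\nu^*)\le L$.

Given $w$, a rounded $\nu$ is determined by its cell indices. These differ from those of $\nu^*$ by an integer vector of $\ell_1$ norm at most $kL+|A|\le2kL$. There are at most $2^{|A|}\binom{2kL+|A|}{|A|}$ such vectors. Since $|A|\le11kL/\mu$,
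$$|\mathcal V|\,|\mathcal W|\le2(2J+1)^{2L}(2\mu)^{11kL/\mu}.\tag{17}$$

### 2. Uniform bounds

Fix $\nu\in\mathcal V$ and apply Lemma A.1 to the fitting rows, with $\mathbf h_\ell=\mathbf z_\ell-\mathbf f^\nu_\ell$. This gives
$$\tilde{\mathbf f}_\ell=\mathbf f_\ell^{\nu^*}+\mathbf v_\ell+\zeta_\ell\mathbf h_\ell+\boldsymbol\psi_\ell,\qquad\boldsymbol\psi_\ell=(\|\boldsymbol\rho_\ell\|/k)\,\boldsymbol\xi_\ell.$$
The variables $Y_\ell=k(\sqrt{\chi_\ell}-1)^2+\gamma_\ell^2$ are independent. The tail bound $\mathbb P(\sqrt k\,|\sqrt{\chi_\ell}-1|\ge x)\le2e^{-x^2/2}$ gives $\mathbb Ee^{Y_\ell/4}\le5$. So, except with probability $5^Le^{-\eta kL/4}$,
$$\sum_\ell Y_\ell\le\eta kL.\tag{18}$$

Fix also $w\in\mathcal W$, and define
$$X=\max_{\nu'}\Big\{2\langle\boldsymbol\psi,\mathbf f^{\nu'}-\mathbf f^{\nu^*}\rangle_w-\tfrac14d_w(\nu',\nu^*)\Big\}.$$
The maximum separates over coordinates, so $X=\sum_{i\in A}X_i$. Condition on residuals for which $w_\ell\|\boldsymbol\rho_\ell\|^2\le k$ for all $\ell$. Then the $X_i$ are independent.

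As $\nu_i'$ moves away from $\nu_i^*$ in either direction, the first term in $X_i$ is a Gaussian random walk. The variance of each step is at most $4/k$ times the corresponding increase of $d_w$. The maximal inequality for the exponential supermartingale with parameter $k/8$ gives $\mathbb P(X_i\ge x)\le2e^{-kx/8}$, so $\mathbb Ee^{kX_i/16}\le3$. Hence, except with probability $3^{|A|}e^{-\eta kL/16}$,
$$\max_\ell w_\ell\|\boldsymbol\rho_\ell\|^2\le k\quad\Longrightarrow\quad X\le\eta L.\tag{19}$$

Choose $\mu$ so that $11\ln(6\mu)/\mu\le\eta/64$, and note that $k\ge C\ln(2J+1)$. By (17), the statements (18) and (19) then hold for all $(\nu,w)\in\mathcal V\times\mathcal W$, except with probability $e^{-\eta k/32}$. From now on assume this event and (9).

### 3. One iteration

Suppose the current iterate $\nu$ lies in $\mathcal V$. We have $\|\mathbf h_\ell\|_\sigma^2\le2(E+Z_\ell(\nu))$, so the weights chosen by the algorithm satisfy
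$$E+(1+\chi_\ell)\|\mathbf h_\ell\|_\sigma^2\ \le\ 1/w_\ell\ \le\ 7(1+\chi_\ell)(E+Z_\ell(\nu)).\tag{20}$$
By (18), $\sum_\ell(1+\chi_\ell)\le5L$. Hence $1/w_\ell\le70\mu D\,2^J\le2^{2J}$, that is, $w\in\mathcal W$.

The lower bound in (20) has three consequences. First, (19) applies, so $X\le\eta L$. Second, $\|\mathbf v_A\|_w^2\le LV_A/E\le\eta L$. Third,
$$\sum_\ell w_\ell\zeta_\ell^2\|\mathbf h_\ell\|^2\le\sum_\ell\frac{\zeta_\ell^2}{1+\chi_\ell}\le\frac4k\sum_\ell Y_\ell\le4\eta L.$$

Let $\tilde\nu$ be the minimizer in step 3 before rounding, and put $d=d_w(\tilde\nu,\nu^*)$. Comparing its objective with that of $\nu^*$ gives
$$d\le2\langle\tilde{\mathbf f}-\mathbf f^{\nu^*},\mathbf f^{\tilde\nu}-\mathbf f^{\nu^*}\rangle_w\le\Big(\frac d2+4\eta L+16\eta L\Big)+\Big(\frac d4+\eta L\Big).$$
Thus $d\le84\eta L$. Rounding adds at most $|A|/k\le\eta L$. The next iterate $\nu^+$ therefore satisfies
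$$\sum_\ell w_\ell Z_\ell(\nu^+)=d_w(\nu^+,\nu^*)\le85\eta L\le L.\tag{21}$$
In particular $\nu^+\in\mathcal V$, so by induction these bounds hold in every iteration.

### 4. Contraction of a geometric mean

Write $Z_\ell=Z_\ell(\nu)$ and $Z_\ell^+=Z_\ell(\nu^+)$. By (20), (21) and Cauchy–Schwarz,
$$\frac1L\sum_\ell\sqrt{\frac{Z_\ell^+}{E+Z_\ell}}\le\sqrt{7\cdot5\cdot85\,\eta}\le\frac{\epsilon^2}8.$$
Suppose more than $\epsilon L$ packets have $Z_\ell>\epsilon^2E$. Then
$$\frac1L\sum_\ell\sqrt{\frac{\epsilon^2E+Z_\ell^+}{\epsilon^2E+Z_\ell}}\le\frac1L\sum_\ell\left[\sqrt{\frac{\epsilon^2E}{\epsilon^2E+Z_\ell}}+\frac1\epsilon\sqrt{\frac{Z^+_\ell}{E+Z_\ell}}\right]\le1-\frac\epsilon4+\frac\epsilon8.$$
By the AM–GM inequality, $\prod_\ell(\epsilon^2E+Z_\ell)^{1/L}$ is then multiplied by at most $(1-\epsilon/8)^2$. This quantity starts at no more than $\epsilon^2E+4R^2N$ and never falls below $\epsilon^2E$, so it cannot contract $J$ times.

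Hence some scored iterate has $Z_\ell\le\epsilon^2E$ in at least $(1-\epsilon)L$ packets. In those packets $\|\mathbf h_\ell\|_\sigma^2\le(\sqrt V+\epsilon\sqrt E)^2\le(1+\epsilon)(V+\epsilon E)$. Combining this with (9) and $E\le2(1+V+V_A/\eta)$ gives (10). ∎

## Appendix C: Proof of Theorem IV.2

Take $\mathbf x_0=\mathbf 0$ and $k$ disjoint sections of $B=\lfloor N/k\rfloor$ coordinates. In each phase, choose an unused coordinate uniformly from every section and give it an independent random sign. This signal is persistent with $\alpha_j=1$.

Each section offers at least $B$ signed choices in each phase. So $(\mathbf u_1,\dots,\mathbf u_T)$ is uniform on a set of size at least $B^{kT}$. Let $I$ be the mutual information between the whole signal and all the measurements, given the matrices. Fano's inequality yields
$$I\ge(1-\delta)kT\ln B-1.$$

On the other hand, $I$ is the conditional differential entropy of the measurements minus that of the noise. The entries of $\mathbf x_t$ are uncorrelated, with second moments at most $t/B$, and $N/B\le2k$. Every entry of $\mathbf y_t$ therefore has second moment at most $2kt+\sigma^2$. The Gaussian maximum entropy bound gives
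$$I\le\frac{M(T+D)}2\ln\Big(1+\frac{2k(T+D)}{\sigma^2}\Big),$$
which proves (4) with $Q=T+D$.

Now suppose all the matrices equal $\mathbf\Phi$. For $t\ge2$, replace $\mathbf y_t$ by
$$\mathbf y_t-\mathbf y_{t-1}=\mathbf\Phi\mathbf u_t+\sigma(\boldsymbol\omega_t-\boldsymbol\omega_{t-1}).$$
This linear map has determinant one, so it preserves differential entropy. Every entry now has second moment at most $2k+2\sigma^2$. Hence $I\le\frac12M(T+D)\ln(2+2k/\sigma^2)$, which proves (4) with $Q=1$. ∎

## References

[1] S. Mukhopadhyay, "Dynamic sample complexity for exact sparse recovery using sequential iterative hard thresholding," arXiv:2103.00449, 2021.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Springer, 2013.

[3] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

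[4] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.

[5] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[6] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[7] D. Ba, B. Babadi, P. Purdon, and E. Brown, "Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization," in *Proc. NIPS*, 2012.

[8] A. Kazemipour, J. Liu, P. Kanold, M. Wu, and B. Babadi, "Efficient estimation of compressible state-space models with application to calcium signal deconvolution," arXiv:1610.06461, 2016.

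[9] S. Kudekar and H. D. Pfister, "The effect of spatial coupling on compressive sensing," arXiv:1010.6020, 2010.

[10] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[11] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708, 2011.

[12] J. Barbier and F. Krzakala, "Approximate message-passing decoder and capacity-achieving sparse superposition codes," arXiv:1503.08040, 2015.

[13] C. Rush, K. Hsieh, and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," arXiv:2002.07844, 2020.

[14] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

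[15] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[16] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
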